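\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\e}{\epsilon}
\newcommand{\sn}{\sqrt{n}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}

\title{On Transitory Queueing with Many Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a transitory queue in which $n$ customers are served by $s_n=o(n)$ servers of total capacity proportional to $n$. For a fixed number of servers, Honnappa, Jain and Ward identified the diffusion limit of the queue length as a directional derivative of the Skorokhod map, and they asked for the limit when $s_n=n^\alpha$. We assume a functional central limit theorem for the arrivals and i.i.d.\ service times of finite variance. We show that the queue length is, up to $o(\sn)$ in probability, the value of an optimal stopping problem with a Gaussian payoff. This holds at each fixed time, and uniformly on bounded intervals if $s_n=o(n/\log^2 n)$. The directional derivative remains the limit if $s_n=o(\sn)$. After recentering, it also remains the limit for every $s_n=o(n)$ if the fluid netput has a unique past minimizer. Otherwise it can fail. Suppose that the minimum is attained at finitely many earlier times, near which the netput grows like a power $\gamma\ge1$, and that the service law is nonlattice with a finite moment of order $1+\gamma$. Then a transition occurs at $s_n\asymp n^{1-1/(2\gamma)}$. The minimum of Gaussian variables in the classical formula becomes an explicit smoothed minimum at this scale, and a weighted average above it.
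\end{abstract}

\noindent\emph{MSC subject classification:} Primary: 60K25; secondary: 60F17, 60G40, 90B22.

\section{Introduction}\label{sec:intro}

Iglehart and Whitt \cite{IW} showed in 1970 that a heavily loaded queue with a fixed number of servers behaves, on the diffusion scale, like a queue with one fast server. Halfin and Whitt \cite{HW} later found a different limit when the number of servers is proportional to the arrival rate. Many systems lie between these extremes. They have many servers, and yet one service is short compared with the time over which congestion builds and clears. The entrance to a stadium is an example.

Such a system is also \emph{transitory}: a finite population arrives at a varying rate, and no steady state is reached. Honnappa, Jain and Ward \cite{HJW} developed a general theory of these queues. In their model, $n$ customers arrive according to a limiting distribution $F$ at a fixed number of servers of total capacity $n\mu$. Let $\nabla_t$ be the set of times at which the fluid netput $F(u)-\mu u$ attains its infimum over $u\le t$, and let $\hat X$ be the Gaussian fluctuation of the netput. Their main result \cite[Theorem 2]{HJW} identifies the diffusion limit of the queue length as
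\begin{equation}\label{eq:classical}
\hat X(t)-\min_{u\in\nabla_t}\hat X(u-),
\end{equation}
a directional derivative of the Skorokhod reflection map. In \cite[Section 5]{HJW} they pose the problem of finding limits with $s_n=n^\alpha$ servers, $\alpha\in[0,1]$. The endpoint $\alpha=1$ falls under the theory of Puhalskii and Reed \cite{PR}.

In this paper we treat the range $s_n=o(n)$. Throughout, the arrivals satisfy a functional central limit theorem (Assumption \ref{as:arrival}) and the service times are i.i.d.\ with finite variance. There are three main conclusions.
\begin{enumerate}
\item[(i)] \emph{A reflection map for many servers.} The running infimum in the Skorokhod map should be replaced by optimal stopping of a random walk that runs backward in time, with service times as its steps. Applied to the Gaussian netput, this map approximates the queue length to within $o(\sn)$ at each fixed time. The approximation is uniform on bounded intervals if $s_n=o(n/\log^2n)$ (Theorem \ref{thm:approx}).

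\item[(ii)] \emph{The range of the classical formula.} The limit is \eqref{eq:classical} whenever $s_n=o(\sn)$. With the many-server fluid model as centering, it is \eqref{eq:classical} for all $s_n=o(n)$ if $\nabla_t$ is a single point (Theorem \ref{thm:main}). It is also \eqref{eq:classical} for $s_n=o(n^{3/4})$ if the arrival rate is Lipschitz, $\nabla_t\subset(0,t)$, and the service times have a third moment.

\item[(iii)] \emph{Two further limits.} Suppose that $\nabla_t$ consists of finitely many points before $t$, near which the netput grows like a power $\gamma\ge1$. Let the service law be nonlattice with a moment of order $1+\gamma$. When $s_n/n^{1-1/(2\gamma)}$ has a positive finite limit, the minimum in \eqref{eq:classical} is replaced by a recursion that involves the whole service distribution. When the ratio diverges, the minimum is replaced by a weighted average, and the limit is Gaussian. Under suitable moment conditions, Theorem \ref{thm:main} also allows different powers at different points, and critically loaded intervals. In particular, the exponents $1/2$ and $3/4$ in (ii) cannot be raised (Proposition \ref{prop:sharp}).
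\end{enumerate}
Repeated minima arise, for instance, when the arrival rate is periodic and capacity is set equal to the mean demand.

\subsection*{Literature Review.}

Directional derivatives entered the study of time-varying queues through the work of Mandelbaum and Massey \cite{MM}, and were developed further in \cite{MR}. For transitory queues with one server, the limit \eqref{eq:classical} for i.i.d.\ arrival epochs is obtained in \cite{HJW15}. Bet, van der Hofstad and van Leeuwaarden \cite{BHL} analyze a critical window. Chakraborty and Honnappa \cite{CH} prove strong approximations for light-tailed service times. These refinements concern a single server.

When the number of servers is proportional to the arrival rate, time-varying limits are given in \cite{MMR} for Markovian systems and in \cite{PR} for general service times. The latter builds on the convolution equation of Reed \cite{Reed}. There the service times do not shrink, and the limit solves an equation with memory. Among the intermediate scalings, Atar \cite{Atar} treats the nondegenerate slowdown regime, which is $s_n\asymp\sn$ in our notation, for exponential service at critical load. He \cite{He} allows general service times with a third moment in a time-homogeneous overloaded queue with abandonment, where the servers essentially never idle. For loss systems, Wang and Chakraborty \cite{WC} recently introduced a Volterra version of the Skorokhod map and used it to obtain fluid limits.

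Several of our tools are borrowed. We start from Reed's equation, and its inversion by the renewal function appears in \cite{Reed,HZZ}. Indexing the service noise by order of entry into service follows \cite{KP,Reed}. The local stopping problem is solved by the monotone case argument of \cite{CRS}, and the link between log-concave rewards and threshold rules is known from \cite{HLY}. To our knowledge, the stopping representation of the queue and the transition in (iii) have not appeared before.

Section \ref{sec:model} defines the model. Section \ref{sec:analysis} contains the representation and the two theorems. Section \ref{sec:traffic} applies them to specific traffic profiles, and Section \ref{sec:conclusion} lists what remains open. Three lemmas are proved in the appendix.

\section{The Many-Server Transitory Queueing Model}\label{sec:model}

The $n$th system has $n$ customers, an infinite buffer and $s=s_n\ge1$ identical servers. Service is first-come-first-served, non-idling and non-preemptive. We always assume that
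\[
\e=\e_n:=s_n/n\to0 .
\]
The $i$th customer to enter service requires time $\e\nu_i$. The $\nu_i$ are i.i.d., nonnegative and independent of the arrivals. They have distribution function $G$, mean $1/\mu\in(0,\infty)$ and variance $\sigma^2<\infty$. The total capacity is thus $n\mu$. For fixed $s$ this is the model of \cite{HJW}, after $\nu_i$ is replaced by $\nu_i/s$.

Service opens at time $0$. Let $A^n(t)$ be the number of arrivals by time $t$. We count customers who come before the opening as arriving at time $0$, which does not affect the queue at times $t\ge0$. Let $e_1\le\dots\le e_n$ be the times of entry into service. Then $e_i$ is a function of $A^n$ and $\nu_1,\dots,\nu_{i-1}$. Put
\[
K^n(t):=\#\{i:e_i\le t\},\qquad D^n(t):=\#\{i:e_i+\e\nu_i\le t\},\qquad Q^n:=A^n-D^n .
\]
Thus $Q^n$ is the \emph{queue length}, including customers in service. All these processes vanish on $(-\infty,0)$, and non-idling means that
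\begin{equation}\label{eq:nonidling}
K^n=\min(A^n,\,D^n+s).
\end{equation}

\subsection*{Notation}

We write $\|f\|_T=\sup_{0\le t\le T}|f(t)|$, $\bar G=1-G$, and $\id$ for the identity map. The letters $c$ and $C$ in estimates denote positive constants that do not depend on $n$. The law $G$ is \emph{nonlattice} if it is not concentrated on any set $d\mathbb Z$.

Let $\nu$ have law $G$, let $\nu_e$ have density $\mu\bar G$ on $[0,\infty)$, and let $(S_k)_{k\ge0}$ be a random walk with $S_0=0$ and step law $G$. These auxiliary variables are independent of the queue. The symbols $\sP$ and $\sE$ integrate over them alone, while $\bbP$ and $\bbE$ refer to the queue. Stopping times are those of the walk, and always have finite mean. For $y\ge0$ let $\tau_y=\min\{k:S_k>y\}$ and $O_y=S_{\tau_y}-y$. Let $U(y)=\sum_{k\ge0}\sP(S_k\le y)$ for $y\in\bbR$. We use three facts from renewal theory.
\begin{enumerate}
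\item[(R1)] For $y\ge0$, $U(y)=\sE\tau_y=\mu(y+\sE O_y)$ and $\sE O_y\le\mu\,\sE\nu^2$ (Wald's identity and Lorden's inequality \cite{Lorden}).
\item[(R2)] If $\sE\nu^{1+\gamma}<\infty$, the family $\{O_y^\gamma:y\ge0\}$ is uniformly integrable. Indeed,
\[
\sP(O_y>a)=\int_{[0,y]}\bar G(a+y-v)\,U(dv)\le U(1)\sum_{j\ge0}\bar G(a+j).
\]
\item[(R3)] If $G$ is nonlattice, then $O_y\Rightarrow\nu_e$ as $y\to\infty$ \cite[Chapter V]{Asmussen}.
\end{enumerate}

\section{Performance Analysis with a Growing Number of Servers}\label{sec:analysis}

We state the assumption on the arrivals in Section \ref{sec:primitives}. Section \ref{sec:fluid} introduces the many-server reflection map and the fluid model, and Section \ref{sec:diffusion} treats the diffusion scale.

\subsection{Asymptotics of the Primitives}\label{sec:primitives}

Let $F$ be a distribution function that vanishes on $(-\infty,0)$. An atom at $0$ represents the early arrivals. Let $\mathcal D_F$ be the set of c\`adl\`ag functions on $\bbR$ that vanish on $(-\infty,0)$ and are continuous wherever $F$ is continuous.

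\begin{assumption}\label{as:arrival}
There is a centered Gaussian process $\tilde W$ with paths in $\mathcal D_F$ such that, on a suitable probability space, $\|\sn(A^n/n-F)-\tilde W\|_T\to0$ in probability for every $T$.
\end{assumption}

By the Skorokhod representation theorem, this follows from Assumption 1 of \cite{HJW} when the Gaussian limit there has continuous paths. By Donsker's theorem, it holds for i.i.d.\ arrival epochs with any distribution $F$.

Let $Z(y)=\sum_{i\le y}(\mu\nu_i-1)$. We realize the service times of all the systems on the same space, independently of the arrivals, so that $Z(n\,\cdot)/\sn\to\sigma\mu W$ uniformly on $[0,1]$. Here $W$ is a standard Brownian motion independent of $\tilde W$. Our limit theorems assert convergence in probability on this space, and hence joint convergence in distribution. Define
\[
\bar X(t):=F(t)-\mu t,\quad m(t):=\inf_{u\le t}\bar X(u),\quad \bar Q:=\bar X-m,\quad \bar K(t):=\mu t+m(t).
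\]
The function $m$ is nonincreasing, and $\bar K(t)=\inf_{h\ge0}[F(t-h)+\mu h]$ is nondecreasing. Both are therefore Lipschitz. The \emph{diffusion netput} is
\[
\hat X:=\tilde W+M,\qquad M:=\sigma\mu\,W\circ\bar K,
\]
and its paths lie in $\mathcal D_F$.

\subsection{Fluid Approximations}\label{sec:fluid}

Call $f:\bbR\to\bbR$ a \emph{netput} if it is Borel, locally bounded, and affine and nonincreasing on $(-\infty,0)$. In this notation the Skorokhod map is $\Phi f(t)=f(t)-\inf_{u\le t}f(u)$.

\begin{definition}[Many-Server Reflection Map]
For a netput $f$, let
\[
V_\e f(t):=\inf_{\tau\ge1}\sE f(t-\e S_\tau),\qquad \Phi_\e f:=f-V_\e f,
\]
where the infimum is over stopping times.
\end{definition}

The map $V_\e$ is monotone, concave and positively homogeneous, and it commutes with the addition of constants. The function $V_\e f$ is the decreasing limit of the finite-horizon values, so it is measurable and obeys the usual dynamic programming principle.

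For $t\ge0$, nothing is gained by continuing after time $\tau_{t/\e}$. Hence, if two netputs $f_1,f_2$ agree on $(-\infty,0)$, then
\begin{equation}\label{eq:lip}
|\Phi_\e f_1(t)-\Phi_\e f_2(t)|\le 2\,\sE\max_{0\le k<\tau_{t/\e}}|f_1-f_2|(t-\e S_k)\le2\|f_1-f_2\|_t .
\end{equation}
The \emph{passage rule} to a level $u\le t$ stops when $t-\e S_k$ first falls below $u$. It gives
\begin{equation}\label{eq:passage}
\inf_{v\le t}f(v)\le V_\e f(t)\le\sE f(u-\e O),\qquad O=O_{(t-u)/\e}.
\end{equation}

The queue length is exactly such a reflection. Put $x_i(t)=(t-e_i)/\e$ and
\[
N^n(t):=\sum_{i=1}^n\Big[U(x_i(t))-U(x_i(t)-\nu_i)-\one_{\{x_i(t)\ge0\}}\Big].
\]

\begin{proposition}[Stopping Representation]\label{prop:rep}
For every sample path and every $t\ge0$,
\[
Q^n(t)=s+\Phi_\e X^n(t),\qquad\text{where } X^n:=A^n-n\mu\,\id+N^n .
\]
\end{proposition}

\begin{proof}
We drop the superscripts and write $Pf(t)=\sE f(t-\e\nu)$. The renewal equation $U(y)-\sE U(y-\nu)=\one_{\{y\ge0\}}$ gives
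\[
N-PN=K-D-(K-PK)=PK-D .
\]
So $J:=K+N$ satisfies $PJ=D+N$, and \eqref{eq:nonidling} becomes
\[
J=\min(A+N,\ s+PJ)\quad\text{on }\bbR .
\]
It follows that $J(t-\e S_k)+sk$, $k\ge1$, is a submartingale with bounded increments. It is a martingale up to the first $k\ge1$ at which $J$ and $A+N$ agree at $t-\e S_k$. This time is at most $\tau_{t/\e}$, because both functions vanish on $(-\infty,0)$. Since $J\le A+N$, optional sampling yields
\[
s+D(t)+N(t)=s+PJ(t)=\inf_{\tau\ge1}\sE\big[(A+N)(t-\e S_\tau)+s\tau\big].
\]
Wald's identity gives $s\,\sE\tau=n\mu\,\sE[\e S_\tau]$, so the right side equals $n\mu t+V_\e X(t)$. Now use $Q=A-D$.
\end{proof}

Removing the noise gives the \emph{fluid model}
\[
q^n:=s+n\,\Phi_\e\bar X .
\]
Since $\bar X(u-h)\le\bar X(u-)+\mu h$ for $h>0$, \eqref{eq:passage} and (R1) show that
\begin{equation}\label{eq:fluid}
0\le V_\e\bar X-m\le C\e,\qquad\text{and hence}\qquad|q^n-n\bar Q|\le Cs .
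\end{equation}

\noindent\textbf{Remarks.} 1. The dynamic programming equation $V_\e f=P\min(f,V_\e f)$ translates into $q^n=n(F-PF)+P(q^n-s)^+$. This is the fluid equation of \cite{Reed,PR} for service times $\e\nu$.

\noindent 2. By \eqref{eq:fluid}, the centerings $q^n$ and $n\bar Q$ are interchangeable on the diffusion scale when $s_n=o(\sn)$.

\subsection{Diffusion Approximations}\label{sec:diffusion}

We first replace $X^n$ by a Gaussian process. We then find the limit of the resulting deterministic stopping problem.

\subsubsection{Queue Length Process}

Let $\phi(y)=U(y)-\mu y^+$, which is bounded by (R1). For $x\ge0$ we have $U(x)-1=\sE U(x-\nu)$. Together with $(x-v)^+=x-v+(v-x)^+$, this gives
\begin{equation}\label{eq:decomp}
N^n=Z\circ K^n-\mu R-\Xi,
\end{equation}
where, with $x_i=x_i(t)$,
\begin{align*}
R(t)&:=\sum_{i:\,x_i\ge0}\big[(\nu_i-x_i)^+-\sE(\nu-x_i)^+\big],\\
\Xi(t)&:=\sum_{i:\,x_i\ge0}\big[\phi(x_i-\nu_i)-\sE\phi(x_i-\nu)\big].
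\end{align*}
For general $G$ the function $\phi$ can be very irregular, and we do not try to bound $\|\Xi\|_T$. By \eqref{eq:lip}, it is enough to control $\Xi$ at the points that the auxiliary walk visits. Let
\[
\Xi^*(t):=\sE\max_{0\le k<\tau_{t/\e}}|\Xi(t-\e S_k)|,\qquad\lambda_n:=\min(\e^{-1/2},n^{2/5}).
\]

\begin{lemma}[Remainder Bounds]\label{lem:noise}
Fix $T\ge1$.
\begin{enumerate}
\item[(i)] $\|R\|_T/\sn\to0$ in probability.
\item[(ii)] There are events $\Omega_n$ with $\bbP(\Omega_n)\to1$ such that, for each $\eta>0$ and all $t\in[0,T]$,
\[
\bbP\big(\Omega_n,\ \Xi^*(t)>\eta\sn\ \big|\ A^n\big)\le C\e^{-1}e^{-c\lambda_n}.
\]
The constants depend only on $\eta$, $T$ and $G$.
\end{enumerate}
\end{lemma}

The lemma is proved in Appendix \ref{app:noise}. Since $\e\ge1/n$, we have $\lambda_n\ge\e^{-2/5}$ for large $n$, so the bound in (ii) tends to zero. If $s_n=o(n/\log^2n)$, then $\lambda_n/\log n\to\infty$, and the bound is eventually at most $1/n$.

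\begin{theorem}[Reflected Gaussian Approximation]\label{thm:approx}
Let Assumption \ref{as:arrival} hold, let $s_n=o(n)$, and put
\[
\mathcal E^n:=n^{-1/2}\big[Q^n-s_n-\Phi_\e(n\bar X+\sn\hat X)\big].
\]
The following limits hold in probability, for all $t,T\ge0$.
\begin{enumerate}
\item[(i)] $\mathcal E^n(t)\to0$.
\item[(ii)] If $s_n=o(n/\log^2n)$, then $\|\mathcal E^n\|_T\to0$.
\item[(iii)] If $s_n=o(\sn)$, then $n^{-1/2}\|Q^n-\Phi(n\bar X+\sn\hat X)\|_T\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $T\ge\max(t,1)$. By Assumption \ref{as:arrival} and the Lipschitz property of both maps, we may replace $n\bar X+\sn\hat X$ by $\tilde X^n:=A^n-n\mu\,\id+\sn M$ throughout.

(i) Proposition \ref{prop:rep}, \eqref{eq:lip} and \eqref{eq:decomp} give
\[
|Q^n(t)-q^n(t)|\le2\Big(\|A^n-nF\|_T+\max_{k\le n}|Z(k)|+\mu\|R\|_T+\Xi^*(t)\Big).
\]
The right side is $O(\sn)$ in probability. By \eqref{eq:fluid} and $0\le K^n-D^n\le s$, we obtain $K^n(t)/n\to F(t)-\bar Q(t)=\bar K(t)$ for each $t$. This convergence is uniform on $[0,T]$, as $K^n$ is monotone and $\bar K$ is continuous. Therefore
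\begin{equation}\label{eq:mainnoise}
n^{-1/2}\|Z\circ K^n-\mu R-\sn M\|_T\to0 .
\end{equation}
Applying \eqref{eq:lip} to $X^n$ and $\tilde X^n$, and using Lemma \ref{lem:noise}(ii), proves (i).

(ii) We use the monotonicity of the departure process. Fix $\eta>0$. There are finitely many Lipschitz functions $z$, vanishing on $(-\infty,0]$, such that with probability at least $1-\eta$ one of them satisfies $\|M-z\|_T\le\eta$. Fix one such $z$, with Lipschitz constant $L$, and let
\[
E_n:=\Omega_n\cap\{\|Z\circ K^n-\mu R-\sn z\|_T\le2\eta\sn\}.
\]
Define
\begin{align*}
D_z(t)&:=A^n(t)-s-\Phi_\e(A^n-n\mu\,\id+\sn z)(t)\\
&\phantom{:}=\inf_{\tau\ge1}\sE\big[(A^n+\sn z)(t-\e S_\tau)+s(\tau-1)\big]-\sn z(t),
\end{align*}
where the second line uses Wald's identity. This process is a function of $A^n$ alone. On $E_n$, \eqref{eq:lip} gives $|D^n(t)-D_z(t)|\le4\eta\sn+2\Xi^*(t)$. So for large $n$ and all $t\in[0,T]$,
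\begin{equation}\label{eq:pointwise}
\bbP\big(E_n,\ |D^n(t)-D_z(t)|>6\eta\sn\ \big|\ A^n\big)\le1/n .
\end{equation}

Both $\alpha(t):=D^n(t)+2L\sn\,t$ and $\alpha_z(t):=D_z(t)+2L\sn\,t$ are nondecreasing, and $\|\alpha_z\|_T\le Cn$. Given $A^n$, partition $[0,T]$ into at most $C\sn$ intervals $B$, possibly single points, on each of which $\alpha_z$ varies by at most $\eta\sn$. If $\alpha(t)-\alpha_z(t)>7\eta\sn$ for some $t\in B$, then $\alpha(t)>\sup_B\alpha_z+6\eta\sn$. The latter events increase with $t\in B$. By \eqref{eq:pointwise}, each meets $E_n$ with conditional probability at most $1/n$, and hence so does their union. Negative deviations are treated in the same way. Summing over $B$,
\[
\bbP\big(E_n,\ \|D^n-D_z\|_T>7\eta\sn\big)\le C/\sn .
\]
By \eqref{eq:mainnoise} and \eqref{eq:lip}, it follows that $\|Q^n-s-\Phi_\e\tilde X^n\|_T\le9\eta\sn$ on $\{\|M-z\|_T\le\eta\}$, outside an event of vanishing probability. Take the union over $z$ and let $\eta\downarrow0$.

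(iii) For $u\le t\le T$, \eqref{eq:passage}, (R1) and the monotonicity of $A^n$ give
\[
V_\e\tilde X^n(t)\le\tilde X^n(u)+Cs+\sn\,\sE|M(u-\e O)-M(u)| .
\]
The last expectation tends to zero uniformly, because $M$ is bounded and uniformly continuous on $(-\infty,T]$. Hence $\|\Phi_\e\tilde X^n-\Phi\tilde X^n\|_T=o(\sn)$, and (iii) follows from (ii).
\end{proof}

\subsubsection{The Limit Process}

Define the centered queue length and the set of past minimizers by
\[
\hat Q^n:=\frac{Q^n-q^n}{\sn},\qquad\nabla_t:=\{u\in[0,t]:\bar X(u-)=m(t)\}.
\]
The set $\nabla_t$ is nonempty and compact, since $u\mapsto\bar X(u-)$ is lower semicontinuous. The limit of $\hat Q^n(t)$ depends on the shape of $\bar X$ near this set.

\begin{definition}[Contacts and Regular Times]\label{def:regular}
A point $u<t$ of $\nabla_t$ is a \emph{contact of order} $\gamma\ge1$ if, as $h\downarrow0$,
\[
\bar X(u-h)-m(t)\sim a_-h^\gamma\quad\text{for some }a_->0,
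\]
and either $\bar X(u+h)-m(t)\sim a_+h^\gamma$ for some $a_+>0$, or $F$ jumps at $u$. Its \emph{profile} is the function $g$ with $g(y)=a_-|y|^\gamma$ for $y<0$. For $y\ge0$ we put $g(y)=a_+y^\gamma$ in the first case and $g(y)=\infty$ in the second.

A time $t>0$ is \emph{regular} if two conditions hold. First, $\nabla_t$ has finitely many connected components $I_1<\dots<I_k$, each a contact or an interval of positive length. Second, either $t\notin\nabla_t$ or $\bar X$ is constant in a neighborhood of $t$.
\end{definition}

If $I_j$ is a contact, we denote its location, order and profile by $u_j$, $\gamma_j$ and $g_j$. Interval components are periods of critical load. At a regular time we make the following assumption.

\begin{assumption}\label{as:contact}\leavevmode
\begin{enumerate}
\item[(a)] For each contact, $\beta_j:=\lim_n\sn\,\e^{\gamma_j}$ exists in $[0,\infty]$. For intervals we put $\beta_j=0$.
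\item[(b)] $\sE\nu^{1+\gamma}<\infty$ for some $\gamma\ge1$ that is at least as large as every $\gamma_j$. If some $I_j$ is an interval, this $\gamma$ also satisfies $\sn\,\e^\gamma=O(1)$.
\item[(c)] If some $\beta_j>0$, then $G$ is nonlattice.
\end{enumerate}
\end{assumption}

For a profile $g$ and $b\in(-\infty,\infty]$, let
\[
H_g(b):=\inf_{r\in\bbR}\sE\min\{b,\ g(r-\nu_e)\}.
\]
On $\bbR$ this function is nondecreasing and $1$-Lipschitz. Also $H_g(b)=b$ for $b\le0$, and $H_{\beta g}(b)=\beta H_g(b/\beta)$ for $0<\beta<\infty$. The next lemma shows that $H_g(b)$ is the cost to a walk that may either stop near the contact or pass it and pay $b$.

\begin{lemma}[Local Stopping Problem]\label{lem:local}
Let $g$ be a profile of order $\gamma$, and let $G$ be nonlattice with $\sE\nu^{1+\gamma}<\infty$.
\begin{enumerate}
\item[(i)] For $b\in\bbR$, $\inf_{\tau\ge1}\sE\min\{b,g(y-S_\tau)\}\to H_g(b)$ as $y\to\infty$.
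\item[(ii)] $H_g(b)\uparrow H_g(\infty)<\infty$ as $b\to\infty$. For $b\in\bbR$, $H_{\beta g}(b)\to b$ as $\beta\to\infty$.
\item[(iii)] On $(0,\infty)$ the function $H_g$ is positive and differentiable. Moreover, $1-H_g'(b)=\sP(g(r_b-\nu_e)<b)$ for a minimizer $r_b$ in the definition of $H_g(b)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:local}. For $z\in\mathcal D_F$, define $\mathcal H_t(z):=w_k$, where $w_0=\infty$ and
\begin{equation}\label{eq:recursion}
w_j:=\begin{cases}
\min\big\{w_{j-1},\ \min_{u\in I_j}z(u-)\big\},&\beta_j=0,\\[3pt]
z(u_j-)+H_{\beta_jg_j}\big(w_{j-1}-z(u_j-)\big),&0<\beta_j<\infty,\\[3pt]
w_{j-1},&\beta_j=\infty .
\end{cases}
\end{equation}
This is finite unless every $\beta_j$ is infinite. In that case, let $j_1<\dots<j_l$ index the contacts of largest order, and write $H_i=H_{g_{j_i}}$. Define
\begin{equation}\label{eq:weights}
b_0=\infty,\quad b_i=H_i(b_{i-1}),\qquad p_1=1,\quad p_i=1-H_i'(b_{i-1})\ \ (i\ge2),\qquad\pi_i=p_i\prod_{i'>i}(1-p_{i'}).
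\end{equation}
By Lemma \ref{lem:local}, the $\pi_i$ are well defined and form a probability vector.

\begin{theorem}[Diffusion Limit]\label{thm:main}
Let Assumption \ref{as:arrival} hold, let $s_n=o(n)$, and fix $t>0$. Then $\hat Q^n(t)\to\hat Q(t)$ in probability in each of the following cases.
\begin{enumerate}
\item[(i)] The set $\nabla_t$ is a single point $u$. Here $\hat Q(t)=\hat X(t)-\hat X(u-)$.
\item[(ii)] For some $\gamma\ge1$, we have $\sE\nu^{1+\gamma}<\infty$ and $s_n=o(n^{1-1/(2\gamma)})$, and every $u\in\nabla_t$ satisfies $\bar X(u-h)-m(t)=O(h^\gamma)$ as $h\downarrow0$. Here
\[
\hat Q(t)=\hat X(t)-\min_{u\in\nabla_t}\hat X(u-).
\]
\item[(iii)] The time $t$ is regular, Assumption \ref{as:contact} holds, and some $\beta_j$ is finite. Here
\[
\hat Q(t)=\hat X(t)-\mathcal H_t(\hat X)+\mathcal H_t(0).
\]
\item[(iv)] The time $t$ is regular, Assumption \ref{as:contact} holds, and every $\beta_j$ is infinite. Here
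\[
\hat Q(t)=\hat X(t)-\sum_{i=1}^l\pi_i\,\hat X(u_{j_i}-).
\]
\end{enumerate}
If $s_n=o(n/\log^2n)$, the convergence is uniform on every compact set of times at each of which (i), (iii) or (iv) applies.
\end{theorem}

The proof uses two deterministic lemmas.

\begin{lemma}\label{lem:near}
Let $z\in\mathcal D_F$ and $t\ge0$. Suppose that $\limsup y_n\le t$ and $\bar X(y_n)\to m(t)$. Then every subsequence has a further subsequence along which $y_n\to u\in\nabla_t$ and $z(y_n)\to z(u-)$.
\end{lemma}

\begin{proof}
We have $m(t)\le0$, and $\bar X(y)=-\mu y$ for $y<0$. So we may assume that $y_n\to u\in[0,t]$, with either $y_n<u$ for all $n$ or $y_n\ge u$ for all $n$. In the first case the claim is immediate. In the second, $m(t)=\bar X(u)\ge\bar X(u-)\ge m(t)$. Thus $u\in\nabla_t$, and $F$ is continuous at $u$. Hence so is $z$.
\end{proof}

\begin{lemma}[Stopping Limit]\label{lem:limit}
Let $t$ be regular and let $\theta_n\to\infty$. Suppose that $\theta_n\e^{\gamma_j}\to\beta_j\in[0,\infty]$ at each contact, and put $\beta_j=0$ for intervals. Suppose that $\sE\nu^{1+\gamma}<\infty$ and $\theta_n\e^\gamma=O(1)$ for some $\gamma\ge1$ that is at least as large as every $\gamma_j$. If some $\beta_j>0$, let $G$ be nonlattice. Then, for all $z\in\mathcal D_F$ and $t_n\to t$,
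\[
V_\e\big(\theta_n(\bar X-m(t))+z\big)(t_n)\to w_k,
\]
where $w_k$ is given by \eqref{eq:recursion} with these $\beta_j$.
\end{lemma}

Lemma \ref{lem:limit} is proved in Appendix \ref{app:limit}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $z\in\mathcal D_F$, let $\Delta_nz:=V_\e(\sn\bar X+z)-V_\e(\sn\bar X)$. By homogeneity,
\[
\hat Q^n=\hat X-\Delta_n\hat X+\mathcal E^n .
\]
By Theorem \ref{thm:approx}, it suffices to find the limit of $\Delta_nz(t)$ for each fixed $z$. In cases (i), (iii) and (iv) we show that $\Delta_nz(t_n)$ has this same limit for every sequence $t_n\to t$. Such convergence at each point of a compact set implies uniform convergence on that set, which gives the last assertion.

(i) For $a\in\{0,1\}$, choose a stopping time within $1/n$ of optimal for $V_\e(\sn\bar X+az)(t_n)$, and let $Y_a^n$ be the position at which it stops. Using each stopping time in the other problem gives
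\[
\sE z(Y_1^n)-1/n\le\Delta_nz(t_n)\le\sE z(Y_0^n)+1/n .
\]
By \eqref{eq:fluid}, $\sE\bar X(Y_a^n)\le m(t_n)+C\e+C/\sn$. Also $\bar X(Y_a^n)\ge m(t_n)$, and $m(t_n)\to m(t)$. So $\bar X(Y_a^n)\to m(t)$ in $\sP$-probability. Lemma \ref{lem:near} and bounded convergence give $\sE z(Y_a^n)\to z(u-)$.

(ii) Put $f_n=\sn(\bar X-m(t))+z$. The lower bound in \eqref{eq:passage} and Lemma \ref{lem:near} give $\liminf V_\e f_n(t)\ge\min_{u\in\nabla_t}z(u-)$. Now fix $u\in\nabla_t$. Since $\bar X(u-h)-m(t)\le\mu h$, the bound $\bar X(u-h)-m(t)\le Ch^\gamma$ holds for all $h>0$. By \eqref{eq:passage} and (R2),
\[
V_\e f_n(t)\le C\sn\,\e^\gamma\,\sE O^\gamma+\sE z(u-\e O)\to z(u-).
\]
Thus $V_\e f_n(t)\to\min_{u\in\nabla_t}z(u-)$. Subtract the same statement for $z=0$.

(iii) Here $\sn\,\e^\gamma=O(1)$, either by Assumption \ref{as:contact}(b) or because some contact has finite $\beta_j$. Apply Lemma \ref{lem:limit} with $\theta_n=\sn$, once to $z$ and once to $0$.

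(iv) There are no intervals in this case. Let $\gamma_*=\max_j\gamma_j$ and
\[
\Lambda_n(a):=V_\e\big(\e^{-\gamma_*}(\bar X-m(t))+az\big)(t_n),\qquad a\in\bbR .
\]
Apply Lemma \ref{lem:limit} with $\theta_n=\e^{-\gamma_*}$. Its parameters $\beta_j$ then equal $1$ at the contacts of order $\gamma_*$ and $\infty$ at the others. Writing $z_i=z(u_{j_i}-)$, we obtain $\Lambda_n(a)\to\Lambda^{(l)}(a)$, where
\[
\Lambda^{(1)}(a)=az_1+b_1,\qquad\Lambda^{(i)}(a)=az_i+H_i\big(\Lambda^{(i-1)}(a)-az_i\big).
\]
We have $\Lambda^{(i)}(0)=b_i>0$. By Lemma \ref{lem:local}(iii) and the chain rule,
\[
(\Lambda^{(i)})'(0)=p_iz_i+(1-p_i)(\Lambda^{(i-1)})'(0),\qquad\text{so}\qquad(\Lambda^{(l)})'(0)=\sum_i\pi_iz_i .
\]
Let $a_n=1/(\sn\,\e^{\gamma_*})$, which tends to zero. By homogeneity, $\Delta_nz(t_n)=[\Lambda_n(a_n)-\Lambda_n(0)]/a_n$. Since $\Lambda_n$ is concave, for fixed $a>0$ and large $n$,
\[
\frac{\Lambda_n(a)-\Lambda_n(0)}{a}\le\Delta_nz(t_n)\le\frac{\Lambda_n(0)-\Lambda_n(-a)}{a}.
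\]
Let $n\to\infty$ and then $a\downarrow0$.
\end{proof}

\noindent\textbf{Remarks.} 1. For $\gamma=1$, the moment and shape conditions in (ii) always hold. So \eqref{eq:classical} is the limit for every $F$ when $s_n=o(\sn)$. In this range, Theorem \ref{thm:approx}(iii) shows that $\hat Q^n$ is uniformly close to $\Phi(\sn\bar X+\hat X)-\sn\,\Phi\bar X$, which does not involve $s_n$. Whenever the latter process converges in the $M_1$ topology used in \cite{HJW}, so does $\hat Q^n$.

\noindent 2. Taking $z=0$ in the proof makes the centering explicit. In case (ii), $q^n(t)=s_n+n\bar Q(t)+o(\sn)$. In case (iii), $q^n(t)=s_n+n\bar Q(t)-\sn\,\mathcal H_t(0)+o(\sn)$.

\noindent 3. The transition has a simple interpretation. When the waiting line empties, a single server loses capacity at once, and the queue forgets its past. A large pool becomes idle gradually, over about one service time. If the line forms again within that time, the past is only partly forgotten.

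\section{Specific Traffic Profiles}\label{sec:traffic}

We apply Theorem \ref{thm:main} to two common classes of arrival rates, and then show that the resulting exponents are sharp. Assumption \ref{as:arrival} is in force throughout.

\subsection{Piecewise Constant Arrival Rates}

For this class, the question raised in \cite{HJW} is answered for every $\alpha<1$, away from finitely many times.

\begin{corollary}
Let $F$ be piecewise linear, with finitely many pieces and jumps. Let $G$ be nonlattice with all moments finite, and let $s_n=\lceil n^\alpha\rceil$ with $0\le\alpha<1$. Then case (i), (iii) or (iv) of Theorem \ref{thm:main} applies at all but finitely many $t>0$. The convergence is uniform on compact subsets of $(0,\infty)$ that avoid these times. At each contact, $\beta_j$ is $0$, $1$ or $\infty$ according as $\alpha<1/2$, $\alpha=1/2$ or $\alpha>1/2$.
\end{corollary}

\begin{proof}
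Both $\bar X$ and $m$ are piecewise linear with finitely many pieces. Near every $t$ outside a finite set, $\bar X$ is therefore linear and one of three things holds: $\bar X>m$; or $\bar X=m$ is constant; or $\bar X=m$ is strictly decreasing. In the last case $\nabla_t=\{t\}$. In the first two, $t$ is regular and all contacts have order $1$. Assumption \ref{as:contact} then holds with any $\gamma\ge\max\{1,1/(2-2\alpha)\}$.
\end{proof}

\subsection{Smooth Arrival Rates}

\begin{corollary}\label{cor:smooth}
Suppose that $F$ has a Lipschitz derivative on $(0,t)$, that $\nabla_t\subset(0,t)$, and that $\sE\nu^3<\infty$. If $s_n=o(n^{3/4})$, then $(Q^n(t)-s_n-n\bar Q(t))/\sn$ converges in probability to \eqref{eq:classical}.
\end{corollary}

\begin{proof}
The derivative of $\bar X$ vanishes on $\nabla_t$, so Theorem \ref{thm:main}(ii) applies with $\gamma=2$. The centering is given by Remark 2 after that theorem.
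\end{proof}

\subsection{Why $n^{1/2}$ and $n^{3/4}$, and No Further?}

Take $\mu=1/4$, and let the arrival epochs be i.i.d.\ on $[0,4]$ with one of the densities
\[
F_1'(u)=2\mu\,\one_{[1,2)\cup[3,4)}(u),\qquad F_2'(u)=\mu(1-\sin\pi u).
\]
Each describes two cycles of demand whose mean equals the capacity. Under $F_\gamma$, every $t\in(3,4)$ is regular, $\nabla_t=\{1,3\}$, and both points are contacts of order $\gamma$.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $\gamma\in\{1,2\}$, $F=F_\gamma$ and $t\in(3,4)$. Let $G$ be nonlattice with $\sE\nu^{1+\gamma}<\infty$. Suppose that $s_n=o(n)$ and $s_n/n^{1-1/(2\gamma)}\to\infty$. Then there are no constants $a_n$ for which $(Q^n(t)-a_n)/\sn$ converges in distribution to \eqref{eq:classical}.
\end{proposition}

\begin{proof}
By Theorem \ref{thm:main}(iv), $\hat Q^n(t)$ has a Gaussian limit. A limit under any other deterministic centering is a translate of it. So it suffices to show that \eqref{eq:classical} is not Gaussian.

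Let $\Gamma=\hat X(1)-\hat X(3)$. Its variance is positive, since $\sigma>0$ and $\bar K(3)>\bar K(1)$. The variable \eqref{eq:classical} equals $\hat X(t)-\hat X(1)+\Gamma^+$. For some constant $\kappa$, this is the sum of $\kappa\Gamma+\Gamma^+$ and an independent Gaussian variable. By Cram\'er's decomposition theorem, the sum can be Gaussian only if $\kappa\Gamma+\Gamma^+$ is. If $-1\le\kappa\le0$, that variable is nonnegative and nonconstant. Otherwise it has median zero and positive mean. In neither case is it Gaussian.
\end{proof}

\noindent\textbf{Remark.} For $F_2$ and exponential service, the weights are easy to find. They do not change if $\nu$ or the common profile is rescaled, so take $\sE\nu=1$ and $g(y)=y^2$. Then $b_1=\mathrm{Var}(\nu_e)=1$. The function $d$ of Appendix \ref{app:local} is $d(y)=2(1-y)-4e^{-1-y}$ on $(-1,1)$, and $p_2=1-e^{-1-r}$, where $r$ is its zero. Eliminating $r$ shows that, for $n^{3/4}\ll s_n\ll n$,
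\[
\hat Q(t)=\hat X(t)-(1-p)\hat X(1)-p\hat X(3),
\]
where $p\approx0.797$ is the positive root of $p=1-e^{-2p}$.

\section{Conclusions and Future Work}\label{sec:conclusion}

We have extended the diffusion limit of \cite{HJW} from a fixed number of servers to $s_n=o(n)$. The Gaussian approximation of Theorem \ref{thm:approx} needs only Assumption \ref{as:arrival} and finite variance of the service times. Under the conditions of Theorem \ref{thm:main}, the limit is explicit, and the directional derivative is one of three possible forms.

Some questions remain open. We prove uniformity in time only for $s_n=o(n/\log^2n)$. Outside the range $s_n=o(\sn)$, we do not prove convergence in a Skorokhod topology across the times at which the load changes regime. There Theorem \ref{thm:main} also omits some cases of repeated minima, such as contacts with different orders on their two sides, and lattice service laws at or above the threshold. Theorem \ref{thm:approx} still applies to these cases and reduces them to deterministic stopping problems. Finally, it would be useful to know whether networks of many-server stations have a similar representation.

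\appendix
\section{Proofs of Lemmas}

\subsection{Proof of Lemma \ref{lem:noise}}\label{app:noise}

We take $n$ large enough that $\e\le1$.

\medskip\noindent\emph{Entries in a window.} Let $c_0=\sE\min(\nu,1)>0$ and
\[
\Omega_n:=\Big\{\max_{k\le n}\Big|\sum_{i\le k}(\min(\nu_i,1)-c_0)\Big|\le n^{3/5}\Big\}.
\]
Kolmogorov's inequality gives $\bbP(\Omega_n)\to1$. The set $B(t,y)=\{i:0\le x_i(t)\le y\}$ consists of consecutive indices, namely the customers who enter service during $[t-\e y,t]$. At each server, all of these customers but the last also finish within this window. Hence $\sum_{i\in B(t,y)}\min(\nu_i,1)\le s(1+y)$. On $\Omega_n$ we therefore have, for all $t$ and $y$,
\begin{equation}\label{eq:window}
|B(t,y)|\le\ell(y):=\min\Big\{n,\ \Big\lceil\frac{s(1+y)+2n^{3/5}}{c_0}\Big\rceil\Big\}.
\end{equation}

\medskip\noindent\emph{Proof of (i).} With $\chi_i(y)=\one_{\{\nu_i>y\}}-\bar G(y)$,
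\[
R(t)=\int_0^\infty\sum_{i\in B(t,y)}\chi_i(y)\,dy .
\]
Split the integral at $Y=\min(T/\e,\sn)$, and note that $Y\to\infty$.

Consider first the part over $y>Y$. If $Y=T/\e$, it equals $\sum_{i\le K^n(t)}[(\nu_i-Y)^+-\sE(\nu-Y)^+]$ for $t\le T$. By Doob's inequality, the supremum of its absolute value has mean at most $2(n\,\sE[\nu^2;\nu>Y])^{1/2}$. If $Y=\sn$, this part is bounded by $\sum_{i\le n}[(\nu_i-Y)^++\sE(\nu-Y)^+]$, whose mean is at most $2\sn\,\sE[\nu^2;\nu>Y]$. Both bounds are $o(\sn)$.

For $y\le Y$, cut $\{1,\dots,n\}$ into at most $2n/\ell$ consecutive blocks of length $\ell=\ell(y)$, the last possibly shorter. Write $p=\bar G(y)$. By Doob's inequality, the largest absolute partial sum of the $\chi_i(y)$ within one block has fourth moment at most $C(\ell^2p^2+\ell p)$. On $\Omega_n$, each $B(t,y)$ meets at most two blocks. Summing the fourth moments over the blocks gives
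\[
\bbE\Big[\sup_t\Big|\sum_{i\in B(t,y)}\chi_i(y)\Big|;\ \Omega_n\Big]\le C(n\ell(y))^{1/4}\bar G(y)^{1/2}+C(n\bar G(y))^{1/4}.
\]
Finite variance implies $\bar G(y)=o(y^{-2})$. The integral of the right side over $[0,Y]$ is therefore
\[
o\big((nsY)^{1/4}\big)+O\big(n^{2/5}\log n\big)+o\big(n^{1/4}Y^{1/2}\big).
\]
This is $o(\sn)$, because $sY\le Tn$ and $Y\le\sn$.

\medskip\noindent\emph{A variance bound.} We claim that
\begin{equation}\label{eq:var}
\mathrm{Var}\,\phi(x-\nu)\le C(1+x)^{-1/2},\qquad x\ge0 .
\end{equation}
As $\phi$ is bounded, we may take $x$ large. The renewal equation gives
\[
\phi(y)-\sE\phi(y-\nu)=\zeta(y):=\one_{\{y\ge0\}}\sP(\nu_e>y).
\]
Iterating this identity, with $k=\lceil\sqrt x\rceil$,
\[
\phi(x-S_1)=\sE[\phi(x-S_k)\mid S_1]+\sum_{l=1}^{k-1}\sE[\zeta(x-S_l)\mid S_1].
\]
The variable $\phi(x-S_k)$ is a bounded symmetric function of $k$ independent steps. Its centered conditional expectations given the single steps are orthogonal and have equal variances. By Bessel's inequality, the first term has variance at most $C/k$; this is Hoeffding's projection argument \cite{Hoeffding}. Next, $\sE\nu_e<\infty$, and $k/\mu\le x/4$ for large $x$. The Markov and Chebyshev inequalities give, for $l<k$,
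\[
\sE\,\zeta(x-S_l)^2\le\sP(\nu_e>x/2)^2+\sP(S_l>x/2)\le Ck/x^2 .
\]
The sum thus has $L^2$ norm at most $Ck^{3/2}/x\le Cx^{-1/4}$. This proves \eqref{eq:var}.

\medskip\noindent\emph{Proof of (ii).} Condition on $A^n$ and fix a time $u$. Since $e_i$ is determined by $\nu_1,\dots,\nu_{i-1}$, the variable $\Xi(u)$ is a sum of $n$ bounded martingale differences. By \eqref{eq:var} and \eqref{eq:window}, the sum of their conditional variances on $\Omega_n$ is at most
\[
C\sum_{i:\,x_i(u)\ge0}(1+x_i(u))^{-1/2}\le C\int_0^\infty\frac{\ell(y)}{(1+y)^{3/2}}\,dy\le C\big(n\sqrt\e+n^{3/5}\big)\le\frac{Cn}{\lambda_n}.
\]
We use Freedman's inequality \cite{Freedman}: if martingale differences are bounded in absolute value by $L$, have sum $\Sigma$, and have total conditional variance $\langle\Sigma\rangle$, then
\[
\bbP(|\Sigma|\ge a,\ \langle\Sigma\rangle\le v)\le2\exp\big(-a^2/(2v+2aL)\big).
\]
Since $\lambda_n\le\sn$, this gives $\bbP(\Omega_n,\,|\Xi(u)|>y\sn\mid A^n)\le2e^{-cy\lambda_n}$ for all $y\ge\eta/2$. Integrating over $y$,
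\[
\bbE\Big[\big(|\Xi(u)|/\sn-\eta/2\big)^+;\ \Omega_n\ \Big|\ A^n\Big]\le Ce^{-c\lambda_n}.
\]
Finally,
\[
\Xi^*(t)/\sn\le\eta/2+\sE\sum_{0\le k<\tau_{t/\e}}\big(|\Xi(t-\e S_k)|/\sn-\eta/2\big)^+ .
\]
The walk is independent of the queue, and $\sE\tau_{t/\e}\le C/\e$ by (R1). Fubini's theorem and Markov's inequality complete the proof. \qed

\subsection{Proof of Lemma \ref{lem:local}}\label{app:local}

The statements about a fixed $b\le0$ are trivial, so let $b>0$. The reward $\varrho=(b-g)^+$ is positive exactly on a bounded open interval $B=(y_-,y_+)$, where $y_-<0\le y_+$. On $B$ it is concave and nowhere locally constant, so $\log\varrho$ is strictly concave there. For $v\ge0$, the ratio $\varrho(y-v)/\varrho(y)$ is therefore nondecreasing in $y\in B$. If $v>0$, it is strictly increasing where it is positive. Put
\[
d(y):=\varrho(y)-\sE\varrho(y-\nu).
\]
Then $d=0$ on $(-\infty,y_-]$, $d>0$ on $(y_-,0)$, and $d\le0$ on $[y_+,\infty)$. Suppose that $d(y)\le0$ at some $y\in B$. Then $\sP(\nu>0,\,y-\nu\in B)>0$, and the monotonicity of the ratios gives $d<0$ on $(y,y_+)$. Hence there is $r_b\in[0,y_+]$ with
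\begin{equation}\label{eq:sign}
d>0\ \text{ on }(y_-,r_b),\qquad d<0\ \text{ on }(r_b,y_+).
\end{equation}
Also $d(r_b)\le0$, since $d$ is continuous on $B$ and $d(y_+)\le0$.

(i) For every stopping time $\tau$,
\[
\sE\varrho(y-S_\tau)=\varrho(y)-\sE\sum_{k<\tau}d(y-S_k).
\]
The walk $y-S_k$ is nonincreasing, and $d$ is nonpositive on $[r_b,\infty)$ and nonnegative below $r_b$. For $y\ge r_b$, the right side is thus largest for $\tau=\tau_{y-r_b}$. For each $r$, the rule $\tau_{y-r}$ earns $\sE\varrho(r-O_{y-r})$, which tends to $\sE\varrho(r-\nu_e)$ by (R3). So $r_b$ maximizes $\sE\varrho(r-\nu_e)$, and the optimal reward converges to this maximum. Since $\min(b,g)=b-\varrho$, this proves (i). It also shows that $r_b$ attains $H_g(b)$. In particular $H_g(b)>0$, because $\nu_e$ has a density.

(ii) We have $H_g(b)\le H_g(\infty)\le a_-\sE\nu_e^\gamma<\infty$. Since $g(y)\to\infty$ as $|y|\to\infty$, Fatou's lemma shows that $r_b$ stays bounded as $b\to\infty$. Along a subsequence with $r_b\to r$, it also gives $\lim H_g(b)\ge\sE g(r-\nu_e)\ge H_g(\infty)$. For the second claim, the density of $\nu_e$ is at most $\mu$. So $0\le b-H_g(b)\le b\mu|B|=o(b)$ as $b\downarrow0$. Hence $\beta H_g(b/\beta)\to b$ as $\beta\to\infty$.

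(iii) For bounded Borel $\psi$ with bounded support, Fubini's theorem gives
\begin{equation}\label{eq:excess}
\sE\psi(r-\nu_e)=\mu\int_{-\infty}^r[\psi(y)-\sE\psi(y-\nu)]\,dy .
\end{equation}
Taking $\psi=\varrho$ and $r=r_b$ yields $b-H_g(b)=\mu\int d(y)^+dy$. At a given $b$, and for all but countably many $y$, the derivative $\partial_bd(y)$ exists and equals $\one_B(y)-\sP(y-\nu\in B)$. By \eqref{eq:sign}, a zero $y\ne r_b$ of $d$ lies outside $B$. It then satisfies $\sP(y-\nu\in B)=0$, so this expression vanishes there. Thus $\partial_b(d(y)^+)=\one_{\{y<r_b\}}\partial_bd(y)$ for almost every $y$. The functions $d^+$ are Lipschitz in $b$, uniformly in $y$, and their supports stay bounded when $b$ stays bounded. We may therefore differentiate under the integral. By \eqref{eq:excess} with $\psi=\one_B$, the result is $1-H_g'(b)=\sP(r_b-\nu_e\in B)$. \qed

\subsection{Proof of Lemma \ref{lem:limit}}\label{app:limit}

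Since $t$ is regular, $m(T)=m(t)$ for some $T>t$. All starting points below lie in $(-\infty,T]$. Put
\[
f_n=\theta_n(\bar X-m(t))+z,\qquad v_n=V_\e f_n,\qquad h_n=\min(f_n,v_n).
\]
These functions are bounded below by $-\|z\|_T$. Choose points
\[
\xi_0<I_1<\xi_1<\dots<\xi_{k-1}<I_k,
\]
and let $\xi_k=t$. We prove by induction on $j$ that
\begin{equation}\label{eq:induction}
v_n(y_n)\to w_j\qquad\text{whenever }y_n\to\xi_j .
\end{equation}
The case $j=k$ is the lemma. The case $j=0$ follows from Lemma \ref{lem:near} and the lower bound in \eqref{eq:passage}.

Assume \eqref{eq:induction} for $j-1$, and let $y_n\to\xi_j$. Since $f_n\to\infty$ uniformly near $\xi_{j-1}$, the induction hypothesis also holds with $h_n$ in place of $v_n$.

We record a local estimate for the case that $I_j$ is a contact $u=u_j$ with profile $g=g_j$. For each $\eta>0$ there is $\delta>0$, with $u-2\delta>\xi_{j-1}$, such that
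\begin{equation}\label{eq:profile}
|\bar X(u+x)-m(t)-g(x)|\le\eta g(x),\qquad|z(u+x)-z(u-)|\le\eta
\end{equation}
whenever $|x|\le2\delta$ and $g(x)<\infty$. Note also that $g(\e y)=\e^{\gamma_j}g(y)$.

\medskip\noindent\emph{Upper bound.} Let $\xi_0\le a\le y\le T$. Follow the passage rule from $y$ to level $a$, and then continue optimally. This gives
\begin{equation}\label{eq:dp}
v_n(y)\le\sE h_n(a-\e O),\qquad O=O_{(y-a)/\e}.
\end{equation}
Large overshoots are negligible here. Indeed, $|h_n(a-\e O)|\le C\theta_n(1+\e O)$, so for each $\delta>0$,
\begin{equation}\label{eq:tail}
\sE\big[|h_n(a-\e O)|;\ \e O>\delta\big]\le C_\delta\,\theta_n\e^\gamma\,\sE[O^\gamma;\ O>\delta/\e]\to0 .
\end{equation}
By (R2), this is uniform in $a$ and $y$. Taking $a=\xi_{j-1}$ and using the induction hypothesis, we get
\begin{equation}\label{eq:fallback}
\limsup_n\ \sup_{\xi_{j-1}\le y\le T}v_n(y)\le w_{j-1}.
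\end{equation}
This proves $\limsup v_n(y_n)\le w_j$ if $\beta_j=\infty$.

If $I_j$ is an interval, take $a$ in its interior. Near $a$ we have $h_n\le f_n=z$, so \eqref{eq:dp} and \eqref{eq:tail} give $\limsup v_n(y_n)\le z(a)$. The function $F$, and hence $z$, is continuous at every point of $I_j$ except possibly the right endpoint. So the infimum of $z(a)$ over interior points is $\min_{u\in I_j}z(u-)$. Together with \eqref{eq:fallback}, this is the required bound.

If $I_j$ is a contact with $\beta_j<\infty$, fix $r\in\bbR$ and take $a=u+\e r$. On $\{\e O\le\delta\}$, for large $n$, \eqref{eq:profile} and \eqref{eq:fallback} give
\[
h_n(a-\e O)\le\eta+\min\big\{w_{j-1},\ z(u-)+(1+\eta)\theta_n\e^{\gamma_j}g(r-O)\big\}.
\]
If $\beta_j=0$, take $r=0$. Then $\sE g(-O)$ is bounded by (R2), and the bound follows. If $\beta_j>0$, then $O\Rightarrow\nu_e$ by (R3), and we obtain
\[
\limsup v_n(y_n)\le\eta+\sE\min\big\{w_{j-1},\ z(u-)+(1+\eta)\beta_jg(r-\nu_e)\big\}.
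\]
For $w_{j-1}<\infty$, the passage to the limit uses bounded convergence. For $w_{j-1}=\infty$ it uses (R2), unless $g$ is infinite on $[0,\infty)$ and $r>0$, in which case the right side is infinite. Let $\eta\downarrow0$ and take the infimum over $r$. This gives $\limsup v_n(y_n)\le w_j$.

\medskip\noindent\emph{Lower bound.} Fix a real number $b<w_{j-1}$. Let $\rho$ be the first time at which the walk started from $y_n$ is below $\xi_{j-1}$, and let $\tau$ be any stopping time. On $\{\tau\ge\rho\}$, the strong Markov property shows that the conditional cost, given the walk up to $\rho$, is at least $h_n(y_n-\e S_\rho)$. This quantity is always at least $-\|z\|_T$. By the induction hypothesis, it is at least $b$ with probability tending to one. Let $f_n^*$ equal $f_n$ on $[\xi_{j-1},y_n]$ and $\infty$ elsewhere. Then
\begin{equation}\label{eq:lower}
v_n(y_n)\ge\inf_{\tau\ge1}\sE\min\{b,\ f_n^*(y_n-\e S_\tau)\}-o(1).
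\end{equation}

If $\beta_j=0$, Lemma \ref{lem:near} gives $\liminf_n\inf f_n^*\ge\min_{u\in I_j}z(u-)$. Letting $b\uparrow w_{j-1}$ in \eqref{eq:lower} proves $\liminf v_n(y_n)\ge w_j$.

If $\beta_j>0$, fix $0<\beta<\beta_j$, and take $\eta>0$ so small that $(1-\eta)\beta_j>\beta$. For large $n$ and all $y\in\bbR$,
\[
\min\{b,\ f_n^*(u+\e y)\}\ge\min\{b,\ z(u-)+\beta g(y)\}-\eta .
\]
Where \eqref{eq:profile} applies, this follows from that estimate. On the remaining set, $f_n^*\to\infty$ uniformly, because $u$ is the only point of $\nabla_t$ in $[\xi_{j-1},\xi_j]$, and because $\bar X(u)>m(t)$ if $F$ jumps at $u$. Since $(y_n-u)/\e\to\infty$, \eqref{eq:lower} and Lemma \ref{lem:local}(i) give
\[
\liminf v_n(y_n)\ge z(u-)+H_{\beta g}\big(b-z(u-)\big)-\eta .
\]
Let $\eta\downarrow0$, then $\beta\uparrow\beta_j$, and then $b\uparrow w_{j-1}$. By the continuity of $H_g$ and Lemma \ref{lem:local}(ii), the right side tends to $w_j$. This completes the induction. \qed

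\end{document}
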